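# NEAR-DUPLICATES IN PAIRWISE-INDEPENDENT ROLLOUT GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pairwise-independent sampler can place $G$ rollouts in distinct strata, out of $M$, except with probability $1/M$. We ask whether it can also keep them out of *neighboring* strata. For every vertex-transitive similarity graph of bounded degree, the least probability of a near-duplicate has order $M^{-1}\min_{K\lesssim M/G}\{K+G\Lambda(K)\}$, where $\Lambda$ is the spectral profile of the graph. Our upper and lower bounds differ only in constants, including the constant in the cutoff. For $G$ pairwise-independent uniform points on a circle, the least probability that two lie within distance $r$ is therefore $\Theta(\min\{1,\,G^{1/3}r+(Gr)^3\})$. On a long cycle the optimum is asymptotically $\frac23(\pi^2G)^{1/3}/M$. We also determine the order of the coverage lost when a rewarded interval has unknown position. At success probability $1/G$, aligned coverage tends to one, but no pairwise-independent sampler can guarantee $7/8$.

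## 1 INTRODUCTION

RLOO compares each response with the other responses in its group (Ahmadian et al., 2024). Its expected update depends only on the laws of pairs. Anonymous (2027) uses this freedom in HO-RLOO, which assigns rollouts to distinct strata with probability $1-1/M$ and to a common stratum otherwise. Pairs remain independent, and all collisions occur in one rare branch. When the rewarded set is exactly one stratum, this gives the best coverage possible under pairwise independence.

The construction relies on collision being an equivalence relation. Redundancy between responses need not be one. Differing in one token is not transitive, and neither is having nearby embeddings or nearby arithmetic-coding coordinates. Pairwise independence fixes the expected number of such near-duplicates, but it does not fix how many groups contain them. **How rare can near-duplicates be in a pairwise-independent group?**

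The answer is spectral. Count, in each stratum, the rollouts that have a near-duplicate. Pairwise independence makes the expected Dirichlet energy of this count proportional to its expected mass. Near-duplicates can thus be rare only if they arrive in clusters that vary slowly across the graph. Conversely, any small, slowly varying cluster can be completed to an exactly pairwise-independent sampler.

We give this construction (Section 4) and a lower bound of the same form for all pairwise-independent samplers (Section 5). We then derive optimal rates for Euclidean similarity and for coverage without alignment (Section 6). Appendix A contains the proofs.

## 2 RELATED WORK

**Coordinated generation.** Arithmetic Sampling and QuasiMoTTo decode a response from one uniform coordinate, so that each prefix occupies an interval (Vilnis et al., 2023; Li et al., 2026). A shifted lattice separates these coordinates perfectly, but its pairs are dependent and raw RLOO becomes biased. HO-RLOO is the closest work to ours. It treats the similarity graph with no edges, and its coverage theorem assumes aligned rewards.

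**Limited independence.** Sharp union bounds and extremal bucket loads are known under limited independence (Ramachandra & Natarajan, 2022; Knudsen & Stöckel, 2015). Restoring pair statistics with rare clusters appears in the cell process of Baddeley & Silverman (1984) and in Dughmi et al. (2023). Poissonian pair correlations are known to force *long* gaps (Aistleitner et al., 2024; Altman & Chase, 2022). For near-duplicates, we know of no earlier lower bound beyond the probability that one fixed pair is close. Table 1 compares our upper bound with the earlier constructions.

**Realizability and spectral methods.** Kuna et al. (2007) realize prescribed pair correlations by low-density point processes. We need a fixed number of points, which we obtain from the fractional clique decomposition theorem of Montgomery (2019). Our lower bound borrows the truncation argument for spectral profiles (Goel et al., 2006) and the use of return probabilities to find small nonexpanding sets (Arora et al., 2010). The constant on the cycle comes from the sharp Nash inequality (Carlen & Loss, 1993). The new step is to connect these tools to pairwise independence in both directions.

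## 3 THE NEAR-DUPLICATE PROBLEM

**Admissible groups.** Let $V$ be a set of $M$ equiprobable strata, and assume $4\le G\le M$. Let $\mathcal Q_2$ be the set of laws of $(Z_1,\dots,Z_G)\in V^G$ under which every pair is uniform on $V^2$. Drawing responses independently within the assigned strata gives independent response pairs, and so preserves the raw RLOO mean. Conversely, if the strata partition the responses, every pairwise-independent sampler induces a law in $\mathcal Q_2$. This includes tokenwise samplers.

**Two costs.** A simple graph $\Gamma$ on $V$ records similarity, with adjacency written $x\sim y$. Two rollouts are *near-duplicates* if their strata are equal or adjacent. A rollout is *crowded* if it has a near-duplicate. Define

$$w^*=\min_{Q\in\mathcal Q_2}\frac{\mathbb E_Q[\text{number of crowded rollouts}]}{G},\qquad \delta^*=\min_{Q\in\mathcal Q_2}Q(\text{some rollout is crowded}). \tag{1}$$

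We assume that $\Gamma$ is vertex-transitive of degree $D\ge1$. Considering one fixed pair gives $(D+1)/M\le w^*\le\delta^*$. Without edges, HO-RLOO would attain this bound for every $G\le M$.

**The spectral profile.** Norms on $V$ use counting measure. Let $L$ be the graph Laplacian and put

$$\mathcal E(f)=\langle f,Lf\rangle=\sum_{\{x,y\}:\,x\sim y}(f(x)-f(y))^2,\qquad \Lambda(K)=\min_{\substack{f\ge0,\ f\ne0\\ |\operatorname{supp}f|\le K}}\frac{\mathcal E(f)}{\|f\|_2^2}. \tag{2}$$

The function $\Lambda$ is nonincreasing on $[1,\infty)$, and $\Lambda(1)=D$.

## 4 CONSTRUCTING SEPARATED GROUPS

The *pair density* of an exchangeable nonnegative measure on $V^G$ is $M^2$ times its two-coordinate marginal. The mass of the measure is the average of its pair density. Measures whose pair densities sum to the constant $1$ therefore form the branches of a law in $\mathcal Q_2$.

**A smooth shared branch.** Let $\psi$ attain $\Lambda(K)$, let $\sigma$ be a uniform automorphism of $\Gamma$, and set

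$$h(x,y)=\frac{M\,\mathbb E[\psi(\sigma x)\psi(\sigma y)]}{\|\psi\|_2^2},\qquad e=(1-h)\mathbf 1_{\{x\sim y\}},\qquad u=h+e. \tag{3}$$

The shared branch draws $\sigma$ and then samples all rollouts independently with probabilities proportional to $\psi\circ\sigma$. Given mass $\|\psi\|_1^2/(M\|\psi\|_2^2)$, it has pair density $h$. It supplies all the required exact collisions and leaves a deficit $e$ on adjacent pairs.

**Completing the pair law.** A *paired branch* supplies this deficit by placing many close pairs in one group. Its pair density is $e+\beta(1-u)$ for some $\beta=O(G\Lambda(K)/M)$. A *separated branch* has pair density $(1-\beta)(1-u)$. The three densities sum to $1$. Since $u=1$ on equal or adjacent strata, the separated branch contains no near-duplicates. Appendices A.1–A.2 show that these branches exist.

**Theorem 1 (Construction).** *If $K\ge1$ and $K+D<M/(400G)$, then*

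$$\delta^*\le\frac{K+3G\Lambda(K)}{M}. \tag{4}$$

The smoothness of $\psi$ matters. On a $d$-dimensional grid, the indicator of a box with $K$ vertices has Rayleigh quotient of order $K^{-1/d}$. A smooth bump achieves $K^{-2/d}$.

## 5 OPTIMALITY ANALYSIS

### 5.1 A LOWER BOUND FOR EVERY SAMPLER

Fix a law in $\mathcal Q_2$ with expected crowded fraction $w$, and let $B_x$ count the crowded rollouts in stratum $x$. Both members of a near-duplicate pair are crowded. Hence

$$\mathbb E[B_x(B_x-1)]=\mathbb E[B_xB_y]=\frac{G(G-1)}{M^2}\qquad(x\sim y). \tag{5}$$

Summing these identities, and using $\mathbb E\|B\|_1=wG$ and $\|B\|_1\le G$, gives

$$\mathbb E\|B\|_2^2=\frac{G(G-1)}M+wG,\qquad \mathbb E\,\mathcal E(B)=DwG,\qquad \mathbb E\|B\|_1^2\le wG^2. \tag{6}$$

If $w$ is small, $B$ is thus both concentrated and slowly varying. The harder step is to extract from it a slowly varying function on only $O(M/G)$ strata (Appendices A.3–A.4).

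**Theorem 2 (Lower bound).**

$$w^*\ge\frac1{22M}\min_{1\le K\le64M/G}\Big\{K+\frac{G\Lambda(K)}D\Big\}. \tag{7}$$

Theorem 2 bounds the smaller cost from below, and Theorem 1 bounds the larger cost from above. They differ by a factor of at most $66D$ and by the cutoff on $K$. A minimizer in (7) has $K\le G+1$, by comparison with $K=1$. So when $M>400G(G+D+1)$, the cutoffs play no role and $w^*\le\delta^*\le66D\,w^*$.

### 5.2 THE SHARP CONSTANT ON A CYCLE

For consecutive strata of a circular coordinate, the bounds can be made to agree asymptotically.

**Theorem 3 (Adjacent strata).** *Let $\Gamma$ be the cycle on $M>G$ vertices. Then*

$$w^*\ge\Big(1-\frac1G\Big)\frac{2(\pi^2G)^{1/3}}{3M}.$$

*As $G\to\infty$, uniformly over $M\ge150\,G^{4/3}$,*

$$w^*\sim\delta^*\sim\frac{2(\pi^2G)^{1/3}}{3M}. \tag{8}$$

The sampler attaining (8) has two branches, as HO-RLOO does. Its rare branch arranges the group in a raised-cosine histogram over about $(\pi^2G)^{1/3}$ consecutive strata (Appendix A.5).

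## 6 CONSEQUENCES

### 6.1 EUCLIDEAN SIMILARITY

Consider $G\ge4$ pairwise-independent uniform points in $[0,1]^d$ or in the unit torus. Call two points near-duplicates if their $\ell_\infty$ distance is at most $r$. Define $w^*(r)$ and $\delta^*(r)$ as the infima corresponding to (1).

**Corollary 4 (Optimal separation).** *For all $r>0$, with constants depending only on $d$,*

$$w^*(r)\asymp\delta^*(r)\asymp\min\big\{1,\ G^{d/(d+2)}r^d+(Gr^d)^{1+2/d}\big\}. \tag{9}$$

Table 1: **Pairwise-independent points on the circle.** Here $r=\varepsilon/G$, with $\varepsilon\le1/2$ fixed and $G\to\infty$. The variables $X,Y$ are independent and uniform. Appendix A.7 derives the first three rows.

| Sampler | Crowded fraction | Probability of any near-duplicate |
|---|---|---|
| iid | $1-e^{-2\varepsilon}$ | $1$ |
| Progression $X+iY \bmod 1$ | $9\varepsilon/\pi^2$ | $12\varepsilon/\pi^2$ |
| Scalar HO-RLOO, $M=G$ | $\varepsilon^2$ | $1$ |
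| Optimal | $\Theta(\varepsilon^3)$ | $\Theta(\varepsilon^3)$ |

For $d=1$, the two terms in (9) meet at $r=G^{-4/3}$. This is the order of the largest separation attainable with failure probability $O(1/G)$. It is also the scale of the smallest eigenvalue gap of a Haar unitary matrix (Ben Arous & Bourgade, 2013), although our points have no pair correlation.

### 6.2 COVERAGE WITHOUT ALIGNMENT

Under arithmetic decoding, the position of a rewarded prefix depends on the policy. Identify the endpoints of $[0,1)$, and define the coverage that can be guaranteed at every position:

$$C^*(p)=\sup_Q\ \inf_\theta\ Q\big(\text{some }U_i\in[\theta,\theta+p)\big).$$

The supremum is over laws of pairwise-independent uniform points $U_1,\dots,U_G$. For $p\le1/G$, a shifted lattice attains the union bound $Gp$. On one aligned stratum of mass $p=1/M$, HO-RLOO attains $Gp-(G-1)p^2$, a relative loss of order $p$.

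**Corollary 5 (Unknown position).** *For $0<p\le1/G$, with absolute constants,*

$$1-\frac{C^*(p)}{Gp}\asymp G^{1/3}p+(Gp)^3. \tag{10}$$

*Moreover, $C^*(1/G)\le1-\frac{G}{8(G-1)}<\frac78$.*

At $G=16$ and $p=1/16$, aligned coverage is $0.941$. Every pairwise-independent sampler has an arc of the same length with coverage at most $0.867$.

### 6.3 EXPANDERS AND ONE-TOKEN EDITS

**Expanders.** Suppose the second-smallest eigenvalue of $L$ is at least $\gamma D$, where $0<\gamma\le1$. Removing the constant component of a test function gives $\Lambda(K)\ge\gamma D(1-K/M)$. Theorem 2 then gives $w^*\ge\gamma G/(22M)$. The iid crowded fraction is at most $(D+1)G/M$. On bounded-degree expanders, higher-order dependence therefore reduces it by at most a constant factor.

**One-token edits.** Let $\Gamma$ be the Hamming cube $\{0,1\}^n$, with $n\ge12$. Gross's inequality (1975) states that $\operatorname{Ent}(f^2)\le\mathcal E(f)/M$ under the uniform law. With Jensen's inequality it gives $\Lambda(K)\ge\ln(M/K)$. In (7), either $K\ge G$, or $K\le8\sqrt M$ and $\Lambda(K)\ge n/6$. Thus $w^*\ge G/(132\cdot2^n)$. Exact duplicates can be confined to probability $2^{-n}$ for every $G\le2^n$, whereas the cost of one-token edits grows at least linearly in $G$.

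## 7 CONCLUSION

The spectral profile of the similarity graph determines how rare near-duplicates can be under pairwise independence. Smooth shared clusters attain the optimal Euclidean rates and the sharp constant on long cycles.

Our upper bounds are existence results with large constants in their hypotheses. We do not give an efficient decoder or make claims about gradient variance or training performance. Graphs without symmetry and the sharp dependence on the degree remain open.

## REPRODUCIBILITY STATEMENT

No result relies on computation. Beyond textbook facts, we use Montgomery's theorem, the sharp one-dimensional Nash inequality, and Gross's inequality. Each is stated where it is used.

## A COMPLETE PROOFS

We first build the sampler, then prove the lower bound, and finally treat the special geometries. A kernel on $V^2$ is *invariant* if every automorphism of $\Gamma$ preserves it. By transitivity, an invariant kernel has constant diagonal and constant row sums.

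### A.1 REALIZING A PAIR LAW

We use Theorem 1.3 of Montgomery (2019): *if $G\ge4$ and an $n$-vertex graph has minimum degree at least $(1-\frac1{100G})n$, then its $G$-cliques admit nonnegative weights such that the cliques containing each edge have total weight $1$.*

**Lemma 6.** *Let $(\Omega,\nu)$ be a finite probability space. Let $W:\Omega^2\to[0,1]$ be symmetric and equal to $1$ on the diagonal. Suppose*

$$\overline W(\omega):=\sum_{\omega'}W(\omega,\omega')\nu(\omega')<\frac1{100G}\quad\text{for every }\omega.$$

*Then some exchangeable nonnegative measure on $\Omega^G$ has two-coordinate marginal $(1-W)\,\nu\otimes\nu$.*

*Proof.* Discard points of zero mass. First suppose $\nu$ and $W$ are rational. Let $q$ be a common denominator of the values of $W$, and choose $n$ so that each $n\nu(\omega)$ is a multiple of $q$. Replace $\omega$ by a class of $n\nu(\omega)$ vertices, divided equally among the labels $0,\dots,q-1$. Join vertices of types $(\omega,a)$ and $(\omega',a')$ when

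$$(a+a')\bmod q\ \ge\ qW(\omega,\omega').$$

There are no loops, since $W=1$ on the diagonal. A vertex of class $\omega$ has exactly $(1-W(\omega,\omega'))n\nu(\omega')$ neighbors in class $\omega'$. Its degree is $(1-\overline W(\omega))n$, so Montgomery's theorem applies.

Give each ordering of a clique its weight divided by $n^2(G-2)!$. In any two specified positions, each ordered edge then has mass $n^{-2}$. Projecting vertices to their classes gives the required measure.

For general $\nu$ and $W$, take rational approximations satisfying the hypotheses. The resulting measures have mass at most $1$ on a finite set, so a subsequence converges to the required measure. □

### A.2 PROOF OF THEOREM 1

Write $\Lambda=\Lambda(K)$ and $\kappa=\|\psi\|_1^2/\|\psi\|_2^2$. Cauchy–Schwarz gives $\kappa\le K$ and $0\le h\le1$. The kernel $h$ is invariant, has unit diagonal, and has row sum $\kappa$. Also,

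$$2(1-h(x,y))=\frac{M\,\mathbb E(\psi(\sigma x)-\psi(\sigma y))^2}{\|\psi\|_2^2}.$$

Summing over edges shows that $e$ has row sum $\Lambda$. Thus $u$ takes values in $[0,1]$ and has row average

$$\bar u=\frac{\kappa+\Lambda}M\le\frac{K+D}M<\frac1{400G}.$$

**One step of the paired branch.** Start with $e_0=e$. Suppose $e_j$ is a symmetric, nonnegative, invariant kernel with row sum $\Lambda_j$. Stop if $\Lambda_j=0$. Otherwise $\nu=e_j/(M\Lambda_j)$ is a probability law on $\Omega=V^2$ with uniform marginals. Put

$$W((x,y),(x',y'))=\max\{u(x,x'),u(x,y'),u(y,x'),u(y,y')\}.$$

Then $W=1$ on the diagonal and $\overline W\le4\bar u<1/(100G)$. Lemma 6 gives a measure on $G$ pairs. From their $2G$ endpoints, select $G$ in uniformly random order.

Two specified rollouts come from the same pair with probability $1/(2G-1)$. In that case their marginal measure is $(1-\overline W)\nu$. Otherwise it is $(1-u_j)/M^2$, where

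$$u_j(x,x')=\mathbb E_{\nu\otimes\nu}\big[W\mid\text{the first endpoints are }x,x'\big].$$

Here we used that swapping the endpoints of a pair preserves $\nu$ and $W$. The kernel $u_j$ is symmetric and invariant, satisfies $u_j\ge u$, and has row average at most $4\bar u$.

Multiply the measure by $(2G-1)\Lambda_j/M$, and set $\beta_j=(2G-2)\Lambda_j/M$. Its pair density becomes

$$e_j(1-\overline W)+\beta_j(1-u_j)=e_j-e_{j+1}+\beta_j(1-u), \tag{11}$$

where $e_{j+1}:=e_j\overline W+\beta_j(u_j-u)$. This kernel is again symmetric, nonnegative and invariant. Its row sum satisfies

$$\Lambda_{j+1}\le4\bar u\Lambda_j+3\bar uM\beta_j\le6G\bar u\Lambda_j\le\Lambda_j/50.$$

**Summing the steps.** The masses of these measures decay geometrically, and (11) telescopes. Their sum has pair density $e+\beta(1-u)$, where

$$\beta=\sum_j\beta_j\le\frac{50}{49}\cdot\frac{(2G-2)\Lambda}M\le\frac{(3G-1)\Lambda}M<1.$$

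**The separated branch.** Apply Lemma 6 to the uniform law on $V$ with $W=u$, and multiply the result by $1-\beta$. The three branches have total pair density

$$h+e+\beta(1-u)+(1-\beta)(1-u)=1,$$

so they form a law in $\mathcal Q_2$. The separated branch has mass $(1-\beta)(1-\bar u)$ and no near-duplicates. Therefore $\delta^*\le\bar u+\beta\le(K+3G\Lambda)/M$. □

### A.3 FROM KERNELS TO SMALL SUPPORTS

Call an invariant kernel $k$ with unit diagonal a *cluster kernel* if $k(x,y)=\mathbb E[f(x)f(y)]$ for some random $f\ge0$. Such a kernel is positive semidefinite and has entries in $[0,1]$. Define

$$S(k)=\sum_yk(x,y),\qquad \lambda(k)=\sum_{y\sim x}(1-k(x,y))=\frac{\operatorname{tr}(Lk)}M.$$

Neither quantity depends on $x$.

**Lemma 7.** *The entrywise product of cluster kernels $k,k'$ is a cluster kernel, and its $\lambda$ is at most $\lambda(k)+\lambda(k')$. Every cluster kernel satisfies*

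$$\Lambda(4S(k))\le2\lambda(k).$$

*Proof.* For the first claim, multiply independent representing functions and use $1-st\le(1-s)+(1-t)$ on $[0,1]^2$.

For the second, set $K=4S(k)$. Given $f\ge0$, let $t=\|f\|_1/K$ and $g=(f-t)_+$. Then $|\operatorname{supp}g|\le K$, $\mathcal E(g)\le\mathcal E(f)$, and $g^2\ge f^2-2tf$. Hence

$$\mathcal E(f)\ge\Lambda(K)\big(\|f\|_2^2-2\|f\|_1^2/K\big).$$

Taking expectations gives $M\lambda(k)\ge\Lambda(K)(M-2MS(k)/K)=M\Lambda(K)/2$. □

### A.4 PROOF OF THEOREM 2

Fix $Q\in\mathcal Q_2$ with expected crowded fraction $w>0$. Applying a common uniform automorphism to the group preserves $w$ and pairwise independence, so we may assume $Q$ is invariant. Put

$$\rho=G/M\le1,\qquad a=G(G-1)/M^2\in[\tfrac34\rho^2,\rho^2].$$

If $w>\rho/12$, then $K=1$ gives $K+G\Lambda(K)/D=1+G\le15wM$, and we are done. Assume $w\le\rho/12$.

**1. The kernel of crowded rollouts.** Invariance gives $\mathbb EB_x=w\rho$. By (5),

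$$b(x,y)=\frac{\mathbb E[B_xB_y]}{a+w\rho}$$

is a cluster kernel. Equations (5) and (6) give

$$0<\lambda:=\lambda(b)=\frac{Dw\rho}{a+w\rho}\le\frac{4Dw}{3\rho},\qquad S(b)\le\frac{wG^2}{Ma}\le\frac43wM. \tag{12}$$

**2. A quadratic bound.** Let $N_x$ count all rollouts in stratum $x$. For $f\ge0$,

$$\mathbb E\langle f,N\rangle^2=\rho\|f\|_2^2+a\|f\|_1^2,\qquad \mathbb E\langle f,N-B\rangle=\rho(1-w)\|f\|_1.$$

Since $B$ and $N-B$ are nonnegative, $\langle f,B\rangle^2\le\langle f,N\rangle^2-\langle f,N-B\rangle^2$. Jensen's inequality then gives

$$\mathbb E\langle f,B\rangle^2\le\rho\|f\|_2^2+2w\rho^2\|f\|_1^2.$$

Divide by $a+w\rho\ge\frac34\rho^2$ and use $w\le\rho/12$:

$$\langle f,bf\rangle\le\frac2\rho\|f\|_2^2+\frac\rho4\|f\|_1^2\qquad(f\ge0). \tag{13}$$

**3. Large entries are few.** Fix $x$ and let $A_s=\{y:b(x,y)>s\}$. Cauchy–Schwarz for the form $b$, followed by (13), gives

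$$s^2|A_s|^2\le\langle\mathbf 1_x,b\mathbf 1_{A_s}\rangle^2\le\langle\mathbf 1_{A_s},b\mathbf 1_{A_s}\rangle\le\frac2\rho|A_s|+\frac\rho4|A_s|^2.$$

Consequently,

$$|A_s|\le\frac8{3\rho s^2}\qquad(s\ge\sqrt\rho). \tag{14}$$

**4. A heat kernel controls the small entries.** The matrix $P_t=e^{-tL}$ is symmetric, stochastic and invariant. Its diagonal entries equal $q_t=\operatorname{tr}P_t/M$. Let $f_z=P_{t/2}\mathbf 1_z$. Then

$$f_z\ge0,\qquad\|f_z\|_1=1,\qquad\|f_z\|_2^2=q_t,\qquad P_t=\sum_zf_zf_z^\top.$$

For an orthonormal eigenbasis $(v_i)$ of $L$, the numbers $\langle v_i,bv_i\rangle/M$ form a probability vector. The mean eigenvalue under these weights is $\lambda$. Jensen's inequality and (13) give

$$e^{-t\lambda}\le\frac{\operatorname{tr}(P_tb)}M=\frac1M\sum_z\langle f_z,bf_z\rangle\le\frac{2q_t}\rho+\frac\rho4.$$

Choose $t>0$ with $e^{-t\lambda}=\rho/2$. Then $q_t\ge\rho^2/8\ge e^{-3t\lambda}$.

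The kernel $k=P_t/q_t$ is a cluster kernel. The function $t\mapsto\log q_t$ is convex and vanishes at $0$, so

$$S(k)=\frac1{q_t}\le\frac8{\rho^2},\qquad \lambda(k)=-\frac{q_t'}{q_t}\le-\frac{\log q_t}t\le3\lambda. \tag{15}$$

**5. Combining the kernels.** Let $H(x,y)=k(x,y)\,b(x,y)^3$. By Lemma 7, $H$ is a cluster kernel with $\lambda(H)\le6\lambda$. Equations (14) and (15) give

$$S(H)=\int_0^13s^2\sum_{y\in A_s}k(x,y)\,ds\le\rho^{3/2}S(k)+\int_{\sqrt\rho}^13s^2|A_s|\,ds\le\frac{16}\rho.$$

Also $S(H)\le S(b)\le\frac43wM$. Set $K=4S(H)$, so that $1\le K\le64M/G$. Lemma 7 and (12) give $\Lambda(K)\le12\lambda\le16DwM/G$. Therefore

$$K+\frac{G\Lambda(K)}D\le\Big(\frac{16}3+16\Big)wM\le22wM.\qquad□$$

### A.5 PROOF OF THEOREM 3

**Lower bound.** The sharp Nash inequality (Carlen & Loss, 1993) states that every $F\in H^1(\mathbb R)\cap L^1(\mathbb R)$ satisfies

$$\|F\|_2^6\le\frac{27}{16\pi^2}\|F'\|_2^2\,\|F\|_1^4.$$

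Since $M>G$, some stratum is empty. Cut the cycle there, interpolate $B$ linearly with unit spacing, and extend by zero. The resulting function has

$$\|F\|_1=\|B\|_1,\qquad\|F'\|_2^2=\mathcal E(B),\qquad\|F\|_2^2=\|B\|_2^2-\mathcal E(B)/6.$$

Equation (6) with $D=2$, Nash's inequality and Hölder's inequality give

$$\frac{G(G-1)}M\le\mathbb E\|F\|_2^2\le\Big(\frac{27}{16\pi^2}\Big)^{1/3}(2wG)^{1/3}(wG^2)^{2/3}=\frac{3wG^{5/3}}{2\pi^{2/3}}.$$

Rearranging proves the lower bound.

**Upper bound.** For an integer $\ell\asymp G^{1/3}$, the numbers

$$\frac G{2\ell}\Big(1+\cos\frac{\pi x}\ell\Big),\qquad x\in\mathbb Z,\ |x|\le\ell,$$

sum to $G$. Round them down. Then add $1$ at the sites $0,1,-1,2,-2,\dots$, in that order, until the sum is again $G$. The resulting histogram $n$ is nonincreasing in this order, so its level sets are nested intervals. The rounding error has squared norm and energy $O(\ell)$. Riemann sums therefore give

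$$\|n\|_2^2\sim\frac{3G^2}{4\ell},\qquad\mathcal E(n)\sim\frac{\pi^2G^2}{4\ell^3}.$$

Let $\ell_0=\frac12(\pi^2G)^{1/3}$ and fix $0<\eta\le1/100$. For large $G$, the energies at $\ell=\lfloor(1\pm\eta)\ell_0\rfloor$ lie on opposite sides of $2G$. Randomize between these two histograms so that $\mathbb E\,\mathcal E(n)=2G$ exactly. Define

$$c(0)=\mathbb E\sum_xn_x(n_x-1),\qquad c(j)=\mathbb E\sum_xn_xn_{x+j}\quad(j\ne0).$$

Then $c$ is even and $\sum_jc(j)=G(G-1)$. Since $\mathbb E\,\mathcal E(n)=2(c(0)+G-c(1))$, we have $c(1)=c(0)$. If one of two intervals $I,J$ contains the other, then $|I\cap(J-j)|$ is nonincreasing in $j\ge0$. Summing over pairs of level sets gives $c(j)\le c(1)$ for $j\ge1$.

Put $\kappa=G(G-1)/c(0)$, so that

$$\kappa\le(1+\eta+o(1))\tfrac23(\pi^2G)^{1/3}.$$

Place the histogram at a uniform position on the cycle, shuffle the rollouts, and give this branch mass $\kappa/M$. For large $G$ we have $M>4\ell$, so distinct offsets remain distinct on the cycle. The pair density is $u(x,y)=c(y-x)/c(0)\in[0,1]$. It equals $1$ on equal or adjacent strata and has row sum $\kappa$.

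Because $\frac23\pi^{2/3}<1.44$ and $M\ge150G^{4/3}$, we have $\kappa/M<1/(100G)$ for large $G$. Lemma 6 supplies a second branch with pair density $1-u$ and no near-duplicates. Thus $\delta^*\le\kappa/M$. Let $G\to\infty$ and then $\eta\to0$. □

### A.6 PROOF OF COROLLARY 4

All implicit constants here depend only on $d$. For $m\ge3$, join points of $\mathbb Z_m^d$ at $\ell_\infty$ distance $1$. This graph has $M=m^d$ and $D=3^d-1$.

**The profile.** We recall why

$$\Lambda(K)\asymp K^{-2/d}\qquad(1\le K\le M/2). \tag{16}$$

A product of sines on a box of side $\lfloor K^{1/d}\rfloor$ gives the upper bound.

For the lower bound, let $f$ be supported on at most $K$ points. Each orthonormal Fourier coefficient has squared modulus at most $K\|f\|_2^2/M$. The $\lfloor M/(2K)\rfloor$ frequencies of smallest $\ell_\infty$ norm thus carry at most half of $\|f\|_2^2$. Every other frequency $\xi$ is nonzero and satisfies $(3\|\xi\|_\infty)^d\ge M/(2K)$. Its Laplacian eigenvalue is at least $16\|\xi\|_\infty^2/m^2\gtrsim K^{-2/d}$. This proves (16).

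**The discrete bounds.** For $M\ge G$, put

$$\Phi(M)=G^{d/(d+2)}/M+(G/M)^{1+2/d}\le2.$$

If $K\le64M/G$, then $K+GK^{-2/d}$ is at least a constant times each of $G^{d/(d+2)}$ and $G(G/M)^{2/d}$. If $K>M/2$, then already $K/M\ge\Phi(M)/4$. Theorem 2 and (16) therefore give $w^*\gtrsim\Phi(M)$.

When $M>800GD$, apply Theorem 1 with $K=\min\{G^{d/(d+2)},M/(800G)\}$. It gives $\delta^*\lesssim\Phi(M)$.

**The torus.** For the lower bound, divide each coordinate into $m=\max\{3,\lceil2/r\rceil,\lceil G^{1/d}\rceil\}$ equal parts. Points in equal or adjacent cells are within distance $r$, so $w^*(r)\gtrsim\Phi(m^d)$. If $Gr^d\le1$, then $m\asymp1/r$. Otherwise $m^d\asymp G$ and $\Phi(m^d)\asymp1$. Both cases give (9).

The upper bound is trivial unless $Gr^d$ is below a small constant. In that case take $m=\lfloor1/r\rfloor$, run the discrete sampler, and draw points independently within their cells. Points in distinct nonadjacent cells are almost surely more than $r$ apart.

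**The cube.** Distance in the cube is at least distance in the torus, so the upper bound transfers. For the lower bound, replace each coordinate $t$ of each cube point by $\pm t/2\bmod1$, with independent fair signs. This produces pairwise-independent uniform points on the torus. If two of them are within $r/2$, the original points are within $r$. □

### A.7 COVERAGE AND COMPARISON SAMPLERS

*Proof of Corollary 5.* The points are almost surely distinct. Let $\Delta_i$ be the gap following $U_i$ on the circle. Coverage averaged over $\theta$ equals

$$\mathbb E\sum_i\min(\Delta_i,p)=Gp-\mathbb E\sum_i(p-\Delta_i)_+. \tag{17}$$

A common uniform rotation preserves pairwise independence and makes the coverage of every arc equal to this average. Thus $C^*(p)$ is the supremum of (17).

The sum $\sum_i(p-\Delta_i)_+$ is at most $Gp$, and it vanishes unless two points lie within $p$. Conversely, every point crowded at radius $p/2$ is an endpoint of a gap of length at most $p/2$. The sum is therefore at least $p/4$ times the number of such points. Hence

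$$\tfrac14w^*(p/2)\le1-\frac{C^*(p)}{Gp}\le\delta^*(p),$$

and Corollary 4 gives (10).

For the last claim we bound the gap density by the pair density, as in work on long gaps (Aistleitner et al., 2024). Let $I$ be a uniform index and $T=G\Delta_I$, so that $\mathbb ET=1$. Each $\Delta_i$ equals one of the $G-1$ uniform differences $U_j-U_i\bmod1$. Thus $T$ has density at most $(G-1)/G$. Under this constraint, $\mathbb E|T-1|$ is smallest for the uniform density of that height centered at $1$. At $p=1/G$, the loss in (17) is therefore

$$\mathbb E(1-T)_+=\tfrac12\mathbb E|T-1|\ge\frac G{8(G-1)}.\qquad□$$

**The iid row of Table 1.** The crowded fraction is $1-(1-2r)^{G-1}$. All gaps exceed $r$ with probability $(1-Gr)^{G-1}$, which tends to $0$.

**The progression row.** A near-duplicate occurs exactly when $Y$ lies within $r/k$ of a reduced fraction with denominator $k<G$. These arcs are disjoint, because $r(k+k')<1$. With $\varphi$ denoting Euler's function, their total length is

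$$2r\sum_{k<G}\frac{\varphi(k)}k\longrightarrow\frac{12\varepsilon}{\pi^2}.$$

On an arc with denominator $k$, the crowded fraction is $\min\{1,2(1-k/G)\}$. Partial summation multiplies the preceding limit by $\int_0^1\min\{1,2(1-t)\}\,dt=3/4$.

**The HO-RLOO row.** The shared branch has vanishing probability. In the distinct branch, the points in two consecutive strata are within $r$ with probability $\varepsilon^2/2$. For a given point, the two such events are disjoint up to a null set, so the crowded fraction tends to $\varepsilon^2$. Disjoint pairs of consecutive strata give independent events, so the probability of a near-duplicate tends to $1$.
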